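\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{On ranking methods that are additive \\ for relabelled copies of a tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In generalized tournaments with missing and multiple comparisons, neutrality, symmetry and consistency are known to imply independence of irrelevant matches. The paper strengthens this theorem for any number $n \geq 4$ of objects. Symmetry is redundant, and consistency is needed only when a tournament is added to a relabelled copy of itself or is multiplied by a positive integer. The neutral methods with these two properties are exactly those that rank the objects by a fixed translation-invariant order of the pairs (score, number of matches). A further result forbids nothing but a strict rank reversal when a relabelled copy is added. Under neutrality, symmetry and positive responsiveness, this already forces an object with a higher score to be ranked higher. These results also hold on the sets of connected, irreducible, balanced and round-robin problems.

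\medskip
\noindent\textbf{\emph{JEL} classification number}: D71

\noindent\textbf{\emph{AMS} classification number}: 91B14
\end{abstract}

\section{Introduction}

Objects often have to be ranked from paired comparisons in which some pairs meet several times and others never. A natural requirement is consistency: an object that is at least as good as another in two tournaments should remain so in their sum. \citet[Theorem~1]{Csato2015} proved that neutrality, symmetry and consistency imply independence of irrelevant matches, extending a round-robin result of \citet{NitzanRubinstein1981}. Thus a method with these three properties cannot reward an object for the results of its opponents.

The theorem reappears in \citet[Proposition~4.1]{Csato2019b}, accompanied by the claim that none of its three axioms can be omitted. \citet{Csato2019a,Csato2019b} also shows that self-consistency, an axiom that gives credit for strong opponents, conflicts both with independence of irrelevant matches and with a restricted form of consistency called order preservation. These works leave open how much additivity is responsible for the phenomenon, and which methods survive.

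We study sums of a very special kind, in which the second tournament is the first one with its objects renamed. For at least four objects, the following is obtained.
\begin{itemize}
\item
\textbf{Classification.} The neutral methods that are consistent for such sums are determined completely (Theorem~\ref{Th1}). No symmetry, monotonicity or continuity is assumed.

\item
\textbf{Irrelevant matches.} If the ranking is also unchanged when a tournament is repeated, then the method ranks by one translation-invariant order of the pairs (score, number of matches). In particular, it is independent of irrelevant matches (Theorem~\ref{Th2}). This has weaker assumptions and a stronger conclusion than Csat\'o's theorem, and it corrects the claim that symmetry is necessary.

\item
\textbf{Strict reversals.} Suppose that a neutral, symmetric and positively responsive method fails even once to rank an object above another with a lower score. Then some object is strictly better than another both in a tournament and in a relabelled copy of it, but strictly worse in their sum (Theorem~\ref{Th3}).
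\end{itemize}

The closest classifications require consistency for arbitrary pairs of inputs. \citet{Smith1973} and \citet{Young1975} derive lexicographic scoring rules for profiles of linear orders. \citet{Young1974} and \citet{NitzanRubinstein1981} characterize the Borda rule, and \citet{BrinkGilles2009} the outflow ranking of weighted digraphs. \citet{BubboloniGori2022} find all neutral and consistent choice rules with the cancellation (symmetry) property on regular sets of networks with rational capacities. Adding permuted copies and eliminating cycles are standard tools in this literature, found in \citet{Young1974}, and we borrow both. The difficulty here is that a tournament can no longer be split into arbitrary parts. Instead, we exploit the fact that different tournaments may give the same sum with their copies.

Section~\ref{Sec2} describes the setting, and Section~\ref{Sec3} the additivity axioms. The classification is proved in Section~\ref{Sec4}, while strict reversals are treated in Section~\ref{Sec5}. Section~\ref{Sec6} sums up.

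\section{Preliminaries} \label{Sec2}

The model is that of \citet{Csato2015}. Independence of irrelevant matches needs four objects, so $n \geq 4$ is assumed throughout.

\subsection{Notations and domains}

The objects are $X_1, \dots, X_n$. A \emph{ranking problem} is a nonnegative real $n \times n$ matrix $T = (t_{ij})$ with zero diagonal such that each $t_{ij} + t_{ji}$ is an integer. Its \emph{results matrix} is $A = T - T^\top$ and its \emph{matches matrix} is $M = T + T^\top$. Put
\[
s_i = \sum_j a_{ij}, \qquad d_i = \sum_j m_{ij}, \qquad r_i = (s_i, d_i), \qquad \mu = \sum_{i<j} m_{ij}.
\]
We call $s_i$ the \emph{score}, $d_i$ the \emph{degree} and $r_i$ the \emph{record} of $X_i$. All these quantities are linear in $T$, and will be used for any real matrix with zero diagonal. The largest odd divisor of the total number of matches $\mu(T)$ is denoted by $p(T)$. For the zero matrix $O$, let $p(O) = 1$.

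A permutation $\pi$ of the indices gives the \emph{relabelled copy} $\pi T$, where $(\pi T)_{\pi(i)\pi(j)} = t_{ij}$. The following permutations will occur frequently:
\[
\sigma = (1\,2), \qquad \tau = (3\,4), \qquad \rho = (1\,3)(2\,4), \qquad \omega = (2\,4), \qquad \gamma = (1\,2\,3).
\]
Let $H$ be the set of transpositions $(k\,\ell)$ with $k, \ell \geq 3$.

The \emph{support} of $T$ is $\{ (i,j): t_{ij} > 0 \}$. A problem is \emph{positive} if all of its off-diagonal entries are positive. Let $\cR$ be the set of all problems, $\cR^B$ the set of \emph{balanced} problems (all degrees are equal), and $\cR^R$ the set of \emph{round-robin} problems (all $m_{ij}$ with $i \neq j$ are equal). Let $\cF$ be one of these three sets, and $\cF^+$ the set of its positive members.

\begin{definition}
A \emph{domain} is a nonempty set $\cD \subseteq \cF$ that is closed under relabelling and contains, together with $T$, every member of $\cF$ whose support includes that of $T$.
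\end{definition}

A domain contains $\cF^+$ and is closed under addition. Examples are $\cF$, $\cF^+$, and the sets of connected or irreducible members of $\cF$, whose supports are weakly or strongly connected digraphs, respectively. An arbitrary domain $\cD$ is fixed from now on, and all axioms refer to problems in $\cD$.

For $i \neq j$, let $J_{ij}$ be the matrix with $1/2$ in position $(i,j)$, $-1/2$ in position $(j,i)$, and zeros elsewhere. Let $E_{ij}$ have $1/2$ in both positions and zeros elsewhere. Adding $J_{ij}$ improves the result of $X_i$ against $X_j$, while $E_{ij}$ is an additional draw. Every matrix with zero diagonal equals $\sum_{i<j} (a_{ij} J_{ij} + m_{ij} E_{ij})$.

\subsection{Ranking methods}

A \emph{method} is a function $f: \cD \to \mathbb{R}^n$. Its ranking is described by the signs
\[
g_{ij}(T) = \sgn \left[ f_i(T) - f_j(T) \right].
\]

\begin{definition}
An \emph{additive sign} on an abelian group is a function $G$ with values in $\{ -1,0,1 \}$ such that $G(-x) = -G(x)$, and $G(x+y) = \sgn [G(x) + G(y)]$ whenever $G(x) G(y) \geq 0$.
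\end{definition}

Equivalently, the relation $G(x-y) \geq 0$ is a translation-invariant weak order, whose ties are given by $G(x-y)=0$. Note that $G(kx) = G(x)$ for all positive integers $k$, and that $G(x+y) = G(x)$ if $G(y) = 0$.

\begin{definition}
\emph{Generalized points method}: there is an additive sign $G$ on $\mathbb{R} \times \mathbb{Z}$ such that $g_{ij}(T) = G(r_i(T) - r_j(T))$ for all $T$, $i$ and $j$.
\end{definition}

The score method is obtained from $G(s,d) = \sgn s$. Other examples are the rankings by $\alpha s_i + \beta d_i$, possibly with a second such expression as a tie-breaker. Least squares, which solves $\sum_j m_{ij}(q_i - q_j) = s_i$ for all $i$ and $\sum_i q_i = 0$ on connected problems, will serve as a contrast.

\subsection{Invariance, independence and responsiveness}

The next properties are standard, see \citet{GHL2014} and \citet{Csato2015}.

\begin{definition}
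\emph{Neutrality} ($NEU$): $g_{\pi(i)\pi(j)}(\pi T) = g_{ij}(T)$ for every permutation $\pi$.
\end{definition}

In particular, two objects are tied if a permutation exchanges them and leaves $T$ unchanged.

\begin{definition}
\emph{Symmetry} ($SYM$): all objects are tied if $A = O$.
\end{definition}

\begin{definition}
\emph{Homogeneity} ($HOM$): $g_{ij}(kT) = g_{ij}(T)$ for every positive integer $k$.
\end{definition}

\begin{definition}
\emph{Independence of irrelevant matches} ($IIM$): $g_{ij}(T) = g_{ij}(T')$ if $i,j,k,\ell$ are distinct and $T$, $T'$ differ only in positions $(k,\ell)$ and $(\ell,k)$. \emph{Independence of irrelevant results} ($IIR$) requires this only when $M = M'$.
\end{definition}

\begin{definition}
\emph{Positive responsiveness} ($PR$): if $j,k \neq i$, $\varepsilon > 0$ and $g_{ij}(T) \geq 0$, then $g_{ij}(T + \varepsilon J_{ik}) = 1$, provided that both problems are in $\cD$.
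\end{definition}

By contraposition, $PR$ gives the same conclusion for $T + \varepsilon J_{kj}$ with $k \neq j$, that is, when a result of $X_j$ gets worse. Both forms will be used.

\section{Axioms of additivity} \label{Sec3}

Most axioms of this section impose the condition
\begin{equation} \label{Add}
g_{ij}(T + T') = \sgn \left[ g_{ij}(T) + g_{ij}(T') \right] \quad \text{whenever} \quad g_{ij}(T) \, g_{ij}(T') \geq 0.
\end{equation}
They differ in the pairs $T,T'$ to which it is applied.

\subsection{Known properties}

\begin{definition}
\emph{Consistency} ($CS$) \citep{Young1974,Csato2015}: condition \eqref{Add} holds for all $T$ and $T'$.
\end{definition}

\emph{Result consistency} ($RCS$) requires \eqref{Add} if $M = M'$ \citep{Csato2015}. \emph{Order preservation} ($OP$) is due to \citet{GHL2014}. In the weak form used by \citet{Csato2019b}, it requires \eqref{Add} if $T$ and $T'$ are balanced with the same common degree.

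\begin{lemma} \label{LemPoints}
Every generalized points method satisfies $NEU$, $CS$ and $IIM$.
\end{lemma}

\begin{proof}
Records are permuted by a relabelling, and they are additive. The record of an object depends only on its own matches.
\end{proof}

\subsection{Two weaker requirements}

\begin{definition}
\emph{Copy consistency} ($CC$): condition \eqref{Add} holds if $T' = \pi T$ for a permutation $\pi$.
\end{definition}

\begin{definition}
\emph{No copy reversal} ($NCR$): if $g_{ij}(T) = g_{ij}(\pi T) = 1$ for a permutation $\pi$, then $g_{ij}(T + \pi T) \geq 0$.
\end{definition}

Clearly, $CS$ implies $CC$ and $HOM$, and $CC$ implies $NCR$. On balanced problems, $OP$ implies $CC$. Axiom $NCR$ says nothing about tied objects, and it allows two strict preferences to add up to a tie.

\begin{example} \label{Ex1}
Let $n = 4$, and consider a modification of a four-cycle from \citet{Csato2015}:
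\[
T = \begin{pmatrix}
0 & 0.4 & 0 & 0.5 \\
0.6 & 0 & 0.5 & 0 \\
0 & 0.5 & 0 & 0 \\
0.5 & 0 & 1 & 0
\end{pmatrix}.
\]
The least squares ratings are $(1,-1,-7,7)/20$ in $T$, $(1,-1,7,-7)/20$ in $\tau T$, and $(-1,1,0,0)/15$ in $T + \tau T$. Hence least squares violates $NCR$ for $X_1$ and $X_2$.
\end{example}

\section{Copy consistency and irrelevant comparisons} \label{Sec4}

We first analyse the comparison of $X_1$ and $X_2$ in positive problems. The statement concerns an abstract sign function, because it will be applied to two different ones.

\subsection{Positive ranking problems}

\begin{proposition} \label{Core}
Suppose that $g: \cF^+ \to \{ -1,0,1 \}$ has the following properties for all $T$:
\begin{itemize}
\item[(G1)] $g(\sigma T) = -g(T)$;
\item[(G2)] $g(T + \pi T) = g(T)$ if $\pi \in H$ or $\pi$ is the identity;
\item[(G3)] $g(T + \rho T) = \sgn [g(T) + g(\rho T)]$ if $g(T) g(\rho T) \geq 0$;
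\item[(G4)] $g(T + \omega T) = g(T)$ if $\rho T = T$;
\item[(G5)] $g(T)$, $g(\gamma T)$ and $g(\gamma^2 T)$ are not all equal to $1$.
\end{itemize}
Then there are additive signs $G_1, G_3, G_5, \dots$ on $\mathbb{R} \times \mathbb{Z}$ such that $g(T) = G_{p(T)}(r_1(T) - r_2(T))$ for all $T \in \cF^+$.
\end{proposition}

\begin{proof}
Fix an odd number $p$ that occurs as $p(T)$ on $\cF^+$. For other values of $p$, any $G_p$ will do.

\medskip\noindent
\emph{Step 1: Normalization.}
Let
\[
\Omega = \{ 2^{-k} T : T \in \cF^+, \ \mu(T) = 2^k p \},
\]
and put $g(2^{-k} T) = g(T)$. This is well defined by (G2) for the identity. Write $P_\pi Z = (Z + \pi Z)/2$. The set $\Omega$ is closed under relabelling and under each $P_\pi$, and (G1)--(G5) hold on it with $P_\pi T$ in place of $T + \pi T$. Define
\[
Q = P_\rho P_\tau \qquad \text{and} \qquad \varphi(Z) = \left( a_{12}(Z), \ s_1(Z) - s_2(Z), \ d_1(Z) - d_2(Z) \right).
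\]
Since $\sigma \rho = \rho \tau$, the permutation $\rho$ takes $\tau$-invariant matrices to $\sigma$-invariant ones. Both $\varphi$ and $g$ vanish on the latter. Therefore (G2) and (G3) give
\begin{equation} \label{EqQ}
g(QT) = g(T) \qquad \text{and} \qquad \varphi(QT) = \varphi(T)/2 \qquad \text{for all } T \in \Omega.
\end{equation}

\medskip\noindent
\emph{Step 2: Null moves.}
A number is \emph{dyadic} if it is an integer divided by a power of two. A \emph{move} is a real matrix $Z$ with zero diagonal and dyadic $m_{ij}(Z)$ such that $\mu(Z) = 0$ if $\cF = \cR$, all degrees vanish if $\cF = \cR^B$, and all $m_{ij}(Z)$ vanish if $\cF = \cR^R$. The difference of two members of $\Omega$ is a move. Conversely, adding a move to a member of $\Omega$ gives a member of $\Omega$ as long as the off-diagonal entries stay positive.

Call a move $Z$ \emph{null} if $g(T + \lambda Z) = g(T)$ whenever $\lambda$ is dyadic and $T, T + \lambda Z \in \Omega$. Dyadic multiples of null moves are null. So is the sum of two null moves $Z$ and $Z'$. Indeed, the off-diagonal entries are bounded away from zero on the segment from $T$ to $T + \lambda(Z + Z')$. For large $k$, its endpoints can thus be joined within $\Omega$ by alternating steps $2^{-k} \lambda Z$ and $2^{-k} \lambda Z'$.

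The following moves are null:
\begin{itemize}
\item[(a)] any move $Z$ with $\pi Z = -Z$ for some $\pi \in H$;
\item[(b)] any move $Z$ with $QZ = O$;
\item[(c)] $F = E_{12} + E_{34} - E_{13} - E_{24}$, if $\cF \neq \cR^R$.
\end{itemize}
In case (a), $P_\pi(T + \lambda Z) = P_\pi T$, so (G2) applies. Case (b) follows from \eqref{EqQ}.

For (c), let $Y = E_{13} + E_{24} - E_{14} - E_{23}$. This move is $\rho$-invariant, and it is null because $\tau Y = -Y$. A direct calculation gives
\[
P_\omega Q F = \tfrac14 (E_{12} + E_{34} + E_{14} + E_{23}) - \tfrac12 (E_{13} + E_{24}) = -\tfrac12 P_\omega Y.
\]
Hence $Q(T + \lambda F)$ and $QT - \lambda Y/2$ are $\rho$-invariant and have the same image under $P_\omega$. If the second matrix belongs to $\Omega$, then \eqref{EqQ} and (G4) yield
\[
g(T + \lambda F) = g(Q(T + \lambda F)) = g(QT - \lambda Y/2) = g(QT) = g(T).
\]
In general, cut the segment from $T$ to $T + \lambda F$ into $2^k$ equal parts. For large $k$, the argument applies to each part.

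\medskip\noindent
\emph{Step 3: On $\Omega$, $g(T)$ depends only on $\varphi(T)$.}
It suffices to prove that a move $Z$ with $\varphi(Z) = 0$ is null. Its parts $\sum_{i<j} a_{ij} J_{ij}$ and $\sum_{i<j} m_{ij} E_{ij}$ are also moves in the kernel of $\varphi$, and we treat them separately. All moves subtracted below lie in this kernel, too.

For $k, \ell \geq 3$, the real multiples of $J_{k\ell}$, $J_{1k} - J_{13}$ and $J_{2k} - J_{23}$ are null by (a). Subtracting such moves reduces the first part to $x J_{13} + y J_{23}$. Here $x = y$ because $s_1 = s_2$. The remainder is null since $Q(J_{13} + J_{23}) = O$.

The second part is zero if $\cF = \cR^R$. Otherwise, take distinct $k, \ell \geq 3$ and $j \notin \{ 1,k,\ell \}$. The move $E_{jk} - E_{j\ell} - E_{1k} + E_{1\ell}$ has zero degrees and is null by (a). It transfers weight between the pairs $\{ j,k \}$ and $\{ j,\ell \}$, and changes no other pair that avoids $1$. Hence the second part can be reduced to
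\[
x E_{12} + y E_{24} + z E_{34} + \sum_{k \geq 3} c_k E_{1k}
\]
with dyadic coefficients.

If $\cF = \cR^B$, all degrees are zero. This means $c_k = 0$ for $k \geq 5$, $y = -x$, $c_3 = -z$, $c_4 = x - z$ and $x + c_3 + c_4 = 0$. Thus $z = x$, and the remainder is the null move $xF$.

If $\cF = \cR$, the moves $E_{1k} - E_{13}$ are null by (a), so we may assume $c_k = 0$ for $k \geq 4$. Then $d_1 = d_2$ gives $c_3 = y$, and $\mu = 0$ gives $x + 2y + z = 0$. The remainder is
\[
\tfrac12 (x - z)(E_{12} - E_{34}) - yF.
\]
It is null by (b) and (c), as $Q(E_{12} - E_{34}) = O$.

\medskip\noindent
\emph{Step 4: Additivity.}
Let $\Gamma$ be the group of triples $(a,s,d)$, where $a$ and $s$ are real, $d$ is dyadic if $\cF = \cR$, and $d = 0$ otherwise. It contains $\varphi(\Omega)$. For $\alpha = (a,s,d) \in \Gamma$, define the move
\[
B(\alpha) = a J_{12} + \frac{s - 2a}{4} (J_{13} + J_{14} - J_{23} - J_{24}) + \frac{d}{4} (E_{13} + E_{14} - E_{23} - E_{24}).
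\]
Then $\varphi(B(\alpha)) = \alpha$. Moreover, $B(\alpha)$ is $\tau$-invariant, so $\varphi(\rho B(\alpha)) = 0$.

Take the matches matrix $M$ of a member of $\Omega$, and let $C = P_\rho P_\tau P_\sigma (M/2) \in \Omega$. This matrix has zero results and is invariant under $\sigma$, $\tau$ and $\rho$. In particular, its first four degrees are equal.

For large $k$, the matrix $T_k = C + 2^{-k} B(\alpha)$ lies in $\Omega$. Since $\varphi(T_{k+1}) = \varphi(Q T_k)$, Step~3 and \eqref{EqQ} show that $g(T_k)$ is independent of such $k$. Denote this value by $G(\alpha)$, and note that $G(\alpha/2) = G(\alpha)$. If $T \in \Omega$ and $\varphi(T) = \alpha$, then $\varphi(Q^k T) = \varphi(T_k)$. Consequently,
\[
g(T) = G(\varphi(T)) \qquad \text{for all } T \in \Omega.
\]
Property (G1) for $T_k$ gives $G(-\alpha) = -G(\alpha)$. For $\alpha, \beta \in \Gamma$ and large $k$, let $T = C + 2^{-k} [B(\alpha) + \rho B(\beta)]$. Then
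\[
g(T) = G(\alpha), \qquad g(\rho T) = G(\beta), \qquad g(P_\rho T) = G(\alpha + \beta).
\]
By (G3), $G$ is an additive sign on $\Gamma$.

\medskip\noindent
\emph{Step 5: The head-to-head result drops out.}
For real $a$ and large $k$, let $T = C + 2^{-k} a (J_{12} + J_{23} + J_{31})$. The value of $\varphi$ is $(2^{-k} a, 0, 0)$ at each of $T$, $\gamma T$ and $\gamma^2 T$. By (G5), $G(a,0,0) \neq 1$. The same holds for $-a$, so $G(a,0,0) = 0$, and $G(a,s,d) = G(0,s,d)$.

It remains to set $G_p(s,d) = G(0,s,d)$ if $\cF = \cR$, and $G_p(s,d) = G(0,s,0)$ otherwise.
\end{proof}

\subsection{The characterization}

\begin{theorem} \label{Th1}
Let $n \geq 4$. A method on a domain $\cD$ satisfies $NEU$ and $CC$ if and only if there are additive signs $G_1, G_3, G_5, \dots$ on $\mathbb{R} \times \mathbb{Z}$ such that
\begin{equation} \label{Rep}
g_{ij}(T) = G_{p(T)} \left( r_i(T) - r_j(T) \right) \qquad \text{for all } T \in \cD \text{ and all } i,j.
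\end{equation}
In particular, $NEU$ and $CC$ imply $IIR$.
\end{theorem}

\begin{proof}
A method of the form \eqref{Rep} satisfies $NEU$ and $CC$ because $p(T) = p(\pi T) = p(T + \pi T)$. It satisfies $IIR$ because $p(T)$ depends only on $M$.

Conversely, assume $NEU$ and $CC$. We check that $g = g_{12}$ satisfies (G1)--(G5) on the whole of $\cD$. Property (G1) follows from $NEU$, (G2) from $NEU$ and $CC$, and (G3) is a case of $CC$. If $\rho T = T$, then $X_2$ and $X_4$ are tied, so
\begin{equation} \label{EqOmega}
g_{12}(\omega T) = g_{14}(T) = g_{12}(T).
\end{equation}
Now $CC$ gives (G4). The three numbers in (G5) are $g_{12}(T)$, $g_{31}(T)$ and $g_{23}(T)$, so (G5) holds by transitivity. Proposition~\ref{Core} yields \eqref{Rep} for $(i,j) = (1,2)$ and positive $T$.

Let $T \in \cD$ be any nonzero problem. A \emph{round} consists of replacing the current problem $T$ by $T + \pi T$ successively for $\pi = \tau$, $\rho$, $\omega$, and then for all $\pi \in H$. None of these steps changes $g_{12}$ or $p$, and each multiplies $r_1 - r_2$ by one or two. For $\pi = \rho$, this holds because the current problem is $\tau$-invariant, so its copy is $\sigma$-invariant. For $\pi = \omega$, it holds because the current problem is $\rho$-invariant, so $r_2 = r_4$ and (G4) applies.

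The support never shrinks, so some round leaves it unchanged. Then it is invariant under $\rho$, $\omega$ and $H$. These generate all permutations, since $\rho \omega = (1\,3)$. Thus the problem reached is positive, and \eqref{Rep} carries back to the original one.

Other pairs of objects, as well as the case $T = O$, are settled by $NEU$.
\end{proof}

\begin{theorem} \label{Th2}
Let $n \geq 4$. For a neutral method on a domain $\cD \subseteq \cF$, the following are equivalent:
\begin{itemize}
\item[(i)] it satisfies $CS$;
\item[(ii)] it satisfies $CC$ and $HOM$;
\item[(iii)] it is a generalized points method.
\end{itemize}
Each of them implies $IIM$. If $\cF = \cR$, they are also equivalent to
\begin{itemize}
\item[(iv)] it satisfies $CC$ and $IIM$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) implies (ii). By Lemma~\ref{LemPoints}, (iii) implies (i), $IIM$ and (iv).

Assume (ii), or assume (iv) with $\cF = \cR$, and take the representation \eqref{Rep}. Let $p$ and $p'$ be values of $p(\cdot)$ at nonzero problems. By the previous proof, they also occur at positive problems. Let $x \in \mathbb{R} \times \mathbb{Z}$, with second coordinate zero if $\cF \neq \cR$. This covers all differences of records, so it is enough to show $G_p(x) = G_{p'}(x)$.

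Multiply the matrix $C + 2^{-k} B(0,x)$ of Step~4 by a large power of two. This gives a problem $T \in \cF^+$ with $p(T) = p$, in which $r_1 - r_2$ is a positive integer multiple of $x$.

Under $HOM$, the comparison of $T$ and $p'T$ gives $G_p(x) = G_{pp'}(x)$. In the same way, $G_{p'}(x) = G_{pp'}(x)$.

Under $IIM$ with $\cF = \cR$, increase $t_{34}$ by an integer so that the total number of matches becomes $p'$ times a power of two. Neither $g_{12}$ nor $r_1 - r_2$ changes, hence $G_p(x) = G_{p'}(x)$.
\end{proof}

\begin{remark}
Theorem~\ref{Th2} contains Theorem~1 of \citet{Csato2015}, and shows that $SYM$ is not needed there. This conflicts with \citet[Lemma~4.1]{Csato2019b}, where $f_i = \max_{j \neq i} d_j$ is offered as a neutral and consistent method violating $IIM$. However, that method is not consistent. It ties $X_1$ and $X_2$ in both $E_{13}$ and $E_{14}$, but gives $f_1 = 1 < 2 = f_2$ in their sum.

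The redundancy of $SYM$ alone has a short proof. Suppose that $T$ and $T'$ differ only in the comparison of $X_3$ and $X_4$, with $g_{12}(T) \geq 0 > g_{12}(T')$. Then $NEU$ and $CS$ give $g_{12}(T + \sigma T') = 1$, although $T + \sigma T'$ is $\sigma$-invariant.
\end{remark}

\begin{remark}
None of $NEU$, $CC$ and $HOM$ can be omitted when deriving $IIM$.
\begin{itemize}
\item The method $f_i = s_{i-1}$ on $\cR$, with indices modulo $n$, satisfies $CS$ but not $IIM$ \citep{Csato2019b}.
\item On connected problems, least squares satisfies $NEU$ and $HOM$, and even $SYM$ and $RCS$, but not $IIM$ \citep[see][]{Csato2015}.
\item On $\cR$, rank by $s_i$ if $3$ divides $\mu$, and by $s_i + d_i$ otherwise. This method satisfies $NEU$ and $CC$ by Theorem~\ref{Th1}, and violates $IIM$ by Theorem~\ref{Th2}.
\end{itemize}
\end{remark}

\begin{corollary}
Let $n \geq 4$. If a neutral method on $\cR$ or $\cR^B$ satisfies $OP$, then it ties any two objects with equal scores in any balanced problem.
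\end{corollary}

\begin{proof}
Apply Theorem~\ref{Th1} on $\cR^B$, where equal scores mean equal records.
\end{proof}

So $OP$ rules out every neutral tie-breaking rule for the score in balanced tournaments, whether or not it is based on the strength of the opponents. The incompatibility of $OP$ and self-consistency \citep[Theorem~4.1]{Csato2019b} does not assume neutrality, hence it is not superseded.

\section{Excluding only strict reversals} \label{Sec5}

The arguments above make heavy use of ties. One might hope to keep some additivity by prohibiting only outright reversals like the one in Example~\ref{Ex1}. This section shows how little room is gained.

\subsection{Positive ranking problems}

\begin{proposition} \label{PropPos}
Suppose that a method satisfies $NEU$, $SYM$, $PR$ and $NCR$. If $T \in \cF^+$ and $s_i(T) > s_j(T)$, then $g_{ij}(T) = 1$.
\end{proposition}

\begin{proof}
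All problems in this proof are positive. Let
\[
K = 2 J_{12} + \sum_{k \geq 3} (J_{1k} + J_{k2}) \qquad \text{and} \qquad K' = \rho K.
\]
Thus $a_{ij}(K) = u_i - u_j$ for $u = (1,-1,0,\dots,0)$. It follows that $\sigma K = -K$, that $\pi K = K$ for $\pi \in H$, that $\tau K' = -K'$, and that $K + K'$ is invariant under $\rho$ and $\omega$.

By $PR$, the function $\varepsilon \mapsto g_{12}(T + \varepsilon K)$ is nondecreasing and has at most one zero. Define
\[
g(T) = \tfrac12 \lim_{\varepsilon \downarrow 0} \left[ g_{12}(T + \varepsilon K) + g_{12}(T - \varepsilon K) \right].
\]
Along a line in direction $K$, the function $g$ agrees with $g_{12}$, except that it is zero at the point where the sign changes, if there is one. Hence:
\begin{itemize}
\item[(F1)] $g(T) = 1$ implies $g_{12}(T) = 1$, and $g_{12}(T) \geq 0$ implies $g(T) \geq 0$;
\item[(F2)] $g(T) \geq 0$ implies $g(T + \varepsilon K) = 1$ for small $\varepsilon > 0$, and $g(T + \varepsilon K) \geq 0$ for all small $\varepsilon > 0$ implies $g(T) \geq 0$;
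\item[(F3)] $g(T) = 1$ if and only if $g(T - \varepsilon K) \geq 0$ for all small $\varepsilon > 0$.
\end{itemize}
We verify (G1)--(G5) for $g$. Property (G1) follows from $NEU$ and $\sigma K = -K$, and (G5) from (F1) and transitivity. For the other three, it suffices to prove the implications ending in $g \geq 0$ and in $g = 1$. Those ending in $g \leq 0$ and $g = -1$ follow by the same arguments with $g$, $g_{12}$, $K$, $K'$ replaced by their negatives. Below, $\varepsilon > 0$ is small.

\emph{(G2).} Let $g(T) \geq 0$. By (F1), (F2) and $NEU$, $g_{12} = 1$ at $T + \varepsilon K$ and at its copy under $\pi$. Then $NCR$ gives $g_{12}(T + \pi T + 2 \varepsilon K) \geq 0$, so $g(T + \pi T) \geq 0$. If $g(T) = 1$, apply this to $T - \varepsilon K$ and use (F3) to get $g(T + \pi T) = 1$.

Since $\tau K' = -K'$, property (G2) shows that adding a multiple of $K'$ does not affect $g$. Put $T_\varepsilon = T + \varepsilon (K + K')$.

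\emph{(G3).} Let $g(T) \geq 0$ and $g(\rho T) \geq 0$. Then $g$, and hence $g_{12}$, equals $1$ at $T_\varepsilon$ and at $\rho T_\varepsilon$. By $NCR$ and (F1), $g(T + \rho T + 2 \varepsilon (K + K')) \geq 0$. Removing $K'$ and using (F2) gives $g(T + \rho T) \geq 0$. If $g(T) = 1$, apply this to $T - \varepsilon K$, whose copy $\rho T - \varepsilon K'$ still has $g \geq 0$. We get $g(T + \rho T - \varepsilon K) \geq 0$, so $g(T + \rho T) = 1$. If $g(\rho T) = 1$, exchange the roles of $T$ and $\rho T$.

\emph{(G4).} Let $\rho T = T$ and $g(T) \geq 0$. Then $T_\varepsilon$ is $\rho$-invariant and $g_{12}(T_\varepsilon) = 1$. Equation \eqref{EqOmega} needs only $NEU$, so $g_{12}(\omega T_\varepsilon) = 1$. As before, $g(T + \omega T + 2 \varepsilon (K + K')) \geq 0$, and thus $g(T + \omega T) \geq 0$. If $g(T) = 1$, apply this to $T - \varepsilon (K + K')$ and use (F3).

Proposition~\ref{Core} now represents $g$ by additive signs. By $NEU$, it is enough to consider a problem $T$ with $s_1 > s_2$. Let $G = G_{p(T)}$. The problem $M/2$ has the same matches as $T$ and zero results. By $SYM$ and $PR$, $g(M/2) = 0$ and $g(M/2 + \varepsilon K) = 1$. In other words,
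\[
G(0, d_1 - d_2) = 0 \qquad \text{and} \qquad G(2n\varepsilon, d_1 - d_2) = 1.
\]
So $G(s,0) = 1$ for all small $s > 0$, and by taking integer multiples, for all $s > 0$. Therefore $g(T) = G(s_1 - s_2, d_1 - d_2) = 1$, and $g_{12}(T) = 1$ by (F1).
\end{proof}

\subsection{The general case}

\begin{theorem} \label{Th3}
Let $n \geq 4$, and suppose that a method on a domain $\cD$ satisfies $NEU$, $SYM$, $PR$ and $NCR$. Then $s_i(T) > s_j(T)$ implies $f_i(T) > f_j(T)$ for every $T \in \cD$.
\end{theorem}

\begin{proof}
Call a triple $(T,i,j)$ \emph{bad} if $s_i(T) > s_j(T)$ but $g_{ij}(T) \leq 0$. Suppose that bad triples exist, and call one \emph{maximal} if its support has the largest possible size. We will find a bad triple with a positive problem, contradicting Proposition~\ref{PropPos}.

\medskip\noindent
\emph{Step 1: Two properties of any maximal triple $(T,i,j)$.}
\begin{itemize}
\item[(A)] For all $k$, $t_{ik} > 0$ implies $t_{ki} > 0$, and $t_{kj} > 0$ implies $t_{jk} > 0$.
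\item[(B)] The support is invariant under every transposition $\pi$ that fixes $i$ and $j$.
\end{itemize}
If $t_{ik} > 0$, add a small positive multiple of $J_{ki}$. If $t_{kj} > 0$, add a small positive multiple of $J_{jk}$. In either case the support does not shrink, $s_i > s_j$ persists, and $g_{ij} = -1$ by $PR$. Maximality gives (A).

At least one such change is available, since otherwise $s_i \leq 0 \leq s_j$. Let $T'$ be its outcome. By $NEU$ and $NCR$, the triple $(T' + \pi T', i, j)$ is bad. Maximality gives (B).

\medskip\noindent
\emph{Step 2: A convenient maximal triple.}
By $NEU$, there is a maximal triple $(S,1,2)$. The construction proving (B), with $\pi = \tau$, produces a $\tau$-invariant problem and nearly doubles $s_1 - s_2$. After repeating it, we may assume that $\tau S = S$, that all $m_{k\ell}(S)$ are even, and that $s_1(S) - s_2(S) > 2$.

We claim that $d_3(S) > 0$. Otherwise, (B) shows that only $X_1$ and $X_2$ have played, so $s_1 > s_3 = 0 > s_2$. By transitivity, $(S,1,3)$ or $(S,3,2)$ is bad, and hence maximal. Then (B) makes the support invariant under $(2\,4)$ or $(1\,4)$, which is impossible.

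Let $W_0$ be a direction $J_{k1}$ or $J_{2k}$ available in Step~1. Put $W = \varepsilon (W_0 + \tau W_0)$ and $S_\lambda = S + \lambda W$ for $0 \leq \lambda \leq 2$. For small $\varepsilon > 0$, each $S_\lambda$ is $\tau$-invariant, has the support of $S$, and satisfies $s_1 - s_2 > 2$.

\medskip\noindent
\emph{Step 3: Breaking the tie between $X_3$ and $X_4$.}
We construct a matrix $V$ with $\tau V = -V$ such that each $S_\lambda + V$ lies in $\cD$ and has the support of $S$, and such that $T = S_2 + V$ satisfies
\begin{equation} \label{EqTie}
g_{34}(T) = -1 \qquad \text{and} \qquad s_4(T) - s_3(T) \leq 2.
\end{equation}

Suppose first that $t_{3k}, t_{k3} > 0$ in $S$ for some $k$. Take $V = \delta (J_{k3} - \tau J_{k3})$ with a small $\delta > 0$. Objects $X_3$ and $X_4$ are tied in $S_2$, so $PR$ gives \eqref{EqTie}.

Suppose now that there is no such $k$. By (B), there are no matches among $X_3, \dots, X_n$. By (A) and (B), $t_{1k} = t_{k2} = 0$ for all $k \geq 3$. If $S$ were balanced with degree $d$, then $(n-2) d = 2d - 2 m_{12}$ would force $m_{12} = 0$, and hence $s_1 \leq 0 \leq s_2$. Therefore $\cF = \cR$.

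Since $d_3 > 0$ and the numbers of matches are even, $t_{31} = t_{41} \geq 2$ or $t_{23} = t_{24} \geq 2$. These entries are the same in all $S_\lambda$. In the first case, let $V$ lower $t_{31}$ and raise $t_{41}$ by one. In the second, let it lower $t_{24}$ and raise $t_{23}$ by one. The support is unchanged, and $s_4(T) - s_3(T) = 2$. If $g_{34}(T) \geq 0$, then $(T,4,3)$ is maximal, and (A) gives $t_{14} > 0$ or $t_{32} > 0$, respectively. This is false, so \eqref{EqTie} holds.

\medskip\noindent
\emph{Step 4: $g_{12}(T) = -1$.}
Otherwise, $PR$ gives $g_{12}(S_1 + V) = 1$. Adding the copy under $\tau$ and using $NEU$ and $NCR$, we get $g_{12}(2S + 2W) \geq 0$.

On the other hand, $g_{12}(S) \leq 0$, so $g_{12}(S_{1/2}) = -1$ by $PR$. Then $NCR$ for the identity gives $g_{12}(2S + W) \leq 0$, and $PR$ gives $g_{12}(2S + 2W) = -1$. This is a contradiction.

\medskip\noindent
\emph{Step 5: Conclusion.}
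Let $U = T + \rho T$. We have $g_{12}(T) = -1$ and $g_{12}(\rho T) = g_{34}(T) = -1$, so $g_{12}(U) \leq 0$ by $NCR$. As $\tau V = -V$, the matrix $V$ does not alter $s_1$ or $s_2$. Thus
\[
s_1(U) - s_2(U) = [s_1(T) - s_2(T)] - [s_4(T) - s_3(T)] > 0,
\]
and $(U,1,2)$ is maximal. Objects $X_2$ and $X_4$ are tied and have equal scores in $U$, so $(U,1,4)$ is maximal, too. By (B), the support of $U$ is invariant under $H$ and $(2\,3)$. It is also invariant under $\rho$. These generate all permutations, so $U$ is positive.
\end{proof}

\begin{corollary} \label{CorScore}
Let $n \geq 4$, and let $f$ satisfy $NEU$, $SYM$ and $PR$ on a domain. Then $f$ gives the score ranking in each of the following cases:
\begin{itemize}
\item[(a)] it satisfies $CC$;
\item[(b)] it satisfies $NCR$, and it is continuous in $A$ for each fixed $M$.
\end{itemize}
The score method has all of these properties.
\end{corollary}

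\begin{proof}
The last statement is immediate. By Theorem~\ref{Th3}, it remains to show that $s_i = s_j$ implies a tie.

In case (a), Theorem~\ref{Th1} and $SYM$ give $g_{ij}(T) = g_{ij}(M/2) = 0$.

In case (b), suppose that $f_i(T) > f_j(T)$. If some $t_{ik}$ or $t_{kj}$ is positive, a small change of that result makes $s_j > s_i$ and keeps $f_i > f_j$, contrary to Theorem~\ref{Th3}. Otherwise $s_i = -d_i$ and $s_j = d_j$. Then neither object has played, and they are tied by $NEU$.
\end{proof}

Theorem~\ref{Th3} itself cannot be extended to objects with equal scores.

\begin{proposition}
On $\cR$, the axioms $NEU$, $SYM$, $PR$ and $NCR$ do not imply $IIR$.
\end{proposition}

\begin{proof}
Rank by the score. If $\mu$ is odd, break ties by the total score of the opponents, $\sum_k m_{ik} s_k$. Axioms $NEU$ and $SYM$ are clear, and every refinement of the score ranking satisfies $PR$. If $g_{ij} = 1$ in $T$ and in $\pi T$, then $s_i \geq s_j$ in both problems and in their sum. The sum has an even number of matches, so $NCR$ holds.

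Now let $X_1$ draw with $X_4$, let $X_2$ draw with $X_3$, and let $X_4$ beat $X_3$, with no other matches. Then $X_1$ is ranked above $X_2$. Reversing the result between $X_3$ and $X_4$ reverses this order.
\end{proof}

\section{Conclusions} \label{Sec6}

\begin{table}[htbp]
\centering
\caption{Consequences of additivity for $n \geq 4$}
\label{Tab1}
\small
\begin{tabular}{lll} \toprule
Axioms & Conclusion & Source \\ \midrule
$NEU$, $SYM$, $CS$ & $IIM$ & \citet{Csato2015} \\
$NEU$, $CC$ & exactly the methods \eqref{Rep}; $IIR$ & Theorem~\ref{Th1} \\
$NEU$, $CC$, $HOM$ & exactly the generalized points methods; $IIM$ & Theorem~\ref{Th2} \\
$NEU$, $SYM$, $PR$, $NCR$ & a refinement of the score ranking & Theorem~\ref{Th3} \\
$NEU$, $SYM$, $PR$, $CC$ & exactly the score ranking & Corollary~\ref{CorScore} \\ \bottomrule
\end{tabular}
\end{table}

Table~\ref{Tab1} collects the results. Least squares shows that a neutral method can take the opponents into account and still be additive for tournaments with the same matches matrix. By Theorem~\ref{Th1}, this becomes impossible once the objects may be relabelled, even if the second tournament merely repeats the results of the first. Under symmetry and positive responsiveness, giving up every requirement about ties leaves only a tie-breaking role for the opponents.

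Two questions remain open. Our proofs double the number of matches many times, so they do not cover domains with a bounded number of matches. We also do not know whether positive responsiveness in Theorem~\ref{Th3} can be replaced by a condition stating only that ties are rare.

\end{document}
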